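\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pl}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Exact Moment and Autocorrelation Matching with Markovian Transition Counting Processes Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bursty input to a queue is often modelled by a \textit{Markovian arrival process} (MAP) chosen to have prescribed inter-event moments and autocorrelations. The \textit{Markovian transition counting process} (MTCP), which counts the jumps of a finite Markov chain, has been proposed as a convenient class for this task.

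We show that, when the number of phases is unrestricted, no algorithm can tell whether an exact match exists. There is a (very large) absolute constant $K$ such that, for each $k\ge2$, it is undecidable whether given rational numbers are the first $k$ moments and first $K$ autocorrelations of an MTCP. The same is true for general MAPs, and for Markov modulated Poisson processes with a prescribed rate and $K+1$ prescribed count variances. It is also undecidable whether a given MAP shares its first $k$ moments and its whole autocorrelation function with some MTCP. As a consequence, the order of the smallest matching MTCP has no computable bound. With a positive tolerance on the autocorrelations, an explicit order suffices.
\end{abstract}

\section{Introduction}

``Moment matching'' is a standard way of turning a traffic trace into the input of a stochastic model. One computes a few descriptors of the trace and looks for a Markovian arrival process (MAP) that reproduces them. The descriptors are usually moments and autocorrelations of the inter-event times, as in \cite{casale}, or moments of counts, as in the classical method of \cite{heffes} for the Markov modulated Poisson process (MMPP). Any such method meets two questions. Which values of the descriptors can be matched? How many phases are needed?

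Answers are known when the order or the number of descriptors is small. Correlation bounds and explicit inversion formulas for MAPs of order two are given in \cite{heindl1,heindl2}. The procedure of \cite{horvath} lets the order grow and matches the mean, the variance and the lag-one autocorrelation. For many lags, one relies on numerical optimisation, whose failure does not show that a match is impossible.

In \cite{AHN}, Asanjarani, Hautphenne and Nazarathy put forward the Markovian transition counting process (MTCP) as a class that is better suited to matching than the MMPP. Its inter-event times form a hidden Markov model with exponential observations, so its descriptors are simple to compute. Extending \cite{NW,AN}, they show that every slow MMPP has the same first two moments of counts as an explicit MTCP. For the inter-event process they have no explicit construction. They fit an MTCP to three moments and fifty autocorrelations by non-convex optimisation with random restarts. It is natural to hope that, by allowing more phases, this search could be replaced by an exact procedure that works for any number of lags.

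Here we show that there is no such procedure. For a fixed number $K$ of lags and any fixed number $k\ge2$ of moments, the existence of a matching MTCP is undecidable (Theorem~\ref{thm:main}). Passing to general MAPs does not help, nor does matching count variances with MMPPs. The problem remains undecidable when the target is itself a MAP and all its autocorrelations are to be matched. It follows that the correlation bounds known for order two have no counterpart for unrestricted order and $K$ lags (Corollary~\ref{cor}). Our constant $K$ is enormous, and the results concern exact matching only.

The closest earlier results that we know concern marginals of translation invariant random fields with finitely many values. These lead to undecidable problems in dimension two, while in dimension one they reduce to linear programming, see \cite{GKLS,WN}. Our problem is one-dimensional and has a fixed number of inputs, but the values of the process are not prescribed. Its finite analogue, membership in the cone of completely positive matrices, is decidable and NP-hard \cite{DG}. For a different undecidable question about point processes, see \cite{BK}.

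We use the familiar duality between realizable moments and nonnegative quadratic forms, see for instance \cite{KLS}. Encoding a computation in the nonnegativity of a form takes only a few lines. The difficulty is that a matching problem specifies a \emph{point}, not an inequality. Moreover, inter-event times are strictly positive, so we cannot impose constraints by making some moments vanish. We must compute a rational point that is interior to the feasible region if the computation succeeds, and exactly on its boundary otherwise. We do this by embedding the computation in a Toeplitz form that is determined, up to scale, by an explicit family of its zeros, and then scattering these zeros at random along the integers. The embedding borrows the mass-shifting argument of Motzkin and Straus \cite{MS} and the pattern of entries $\pm1$ studied by Hoffman and Pereira \cite{HP}.

The paper is organised as follows. Section~\ref{sec:map} collects the facts about MAPs that we need. Section~\ref{sec:main} contains the main results. Section~\ref{sec:approx} treats matching with a tolerance, and Section~\ref{sec:conc} concludes. The Toeplitz form is constructed in the Appendix. Throughout, a prime on a vector or matrix denotes the transpose, and intervals of indices are intervals of integers.

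\section{Markovian Arrival Processes}\label{sec:map}

A MAP of order $p$ is specified by $p\times p$ matrices $C$ and $D$ whose sum is an irreducible generator. The nonzero nonnegative matrix $D$ holds the rates of transitions that produce an event, and the off-diagonal entries of $C$ hold the remaining rates. We write $N(t)$ for the number of events in $[0,t]$ and $T_n$ for the inter-event times. Counts always refer to the time-stationary version. Inter-event times refer to the event-stationary version, which starts from the stationary vector $\boldsymbol\alpha$ of $P=(-C)^{-1}D$. The standard formulas (see \cite[Section 2]{AHN}) give, for $j\ge1$,
\begin{equation}\label{eq:map}
\begin{split}
M_s=\E[T_0^s]&=s!\,\boldsymbol\alpha(-C)^{-s}\mathbf 1,\\
\Cov(T_0,T_j)&=\boldsymbol\alpha(-C)^{-1}(P-\mathbf 1\boldsymbol\alpha)^j(-C)^{-1}\mathbf 1 .
\end{split}
\end{equation}
The lag-$j$ autocorrelation is $\rho_j=\Cov(T_0,T_j)/(M_2-M_1^2)$.

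An MTCP is a MAP in which $C$ is diagonal and $D$ has zero diagonal. Call $Y=(Y_n)$ a \textit{finite-state sequence} if $Y_n=y(Z_n)$, where $Z$ is a stationary irreducible finite Markov chain with no self-transitions. The inter-event sequences of MTCPs are exactly the sequences
\begin{equation}\label{eq:product}
T_n=Y_n\xi_n,
\end{equation}
where $Y$ is a positive finite-state sequence and the $\xi_n$ are independent unit exponentials, independent of $Y$. Indeed, $Z$ is the jump chain and $1/y(i)$ is the rate of leaving phase $i$. If the $\xi_n$ have some other phase-type law with mean one, then \eqref{eq:product} is still the inter-event sequence of a MAP. In both cases,
\begin{equation}\label{eq:TY}
M_s=\E[Y_0^s]\,\E[\xi_0^s],\qquad \Cov(T_0,T_j)=\Cov(Y_0,Y_j)\quad(j\ge1).
\end{equation}

An MMPP is a MAP in which $D$ is diagonal. Let $A_n$ be the integral of its event rate over the time interval $[n,n+1)$. Then $\E[N(1)]=\E[A_0]$ and, for integers $t\geq1$,
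\begin{equation}\label{eq:var}
\Var(N(t))-\E[N(t)]=\sum_{|j|<t}(t-|j|)\Cov(A_0,A_j).
\end{equation}
The values of \eqref{eq:var} at $t=1,\dots,K+1$ therefore determine the covariances of $A$ at lags $0,\dots,K$. An MMPP is \textit{slow} if in each phase the event rate exceeds the rate of leaving that phase. Every MTCP has the same $\E[N(t)]$ and $\Var(N(t))$, for all $t$, as some MMPP \cite{NW}, \cite[Proposition 3.1]{AHN}. Conversely, every slow MMPP shares these two functions with some MTCP \cite[Theorem 3.4]{AHN}.

\section{Matching Moments and Autocorrelations}\label{sec:main}

We start from the emptiness problem for probabilistic automata. The following version is due to Hirvensalo \cite{Hir}, with the dimension obtained in \cite[Theorem 6]{Rote}.

\begin{proposition}\label{prop:pfa}
Given two rational stochastic $20\times20$ matrices, it is undecidable whether some finite product of them has its $(2,1)$ entry larger than $1/20$.
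\end{proposition}

We call such a pair an \textit{instance}. It is a \textit{yes-instance} if the product exists and a \textit{no-instance} otherwise.

\begin{definition}
Let $a=(a_j)_{j\in\Z}$ be finitely supported and symmetric. For a finitely supported real sequence $x$, put
$$
(a*x)_u=\sum_v a_{u-v}x_v,\qquad a[x]=\sum_{u,v}a_{u-v}x_ux_v .
$$
We call $a$ \textbf{copositive} if $a[x]\ge0$ for all $x\ge0$. We say that $a$ is \textbf{balanced} on $x\geq0$ if $(a*x)_u=0$ whenever $x_u>0$. The \textbf{span} of $x$ is the smallest interval containing its support.
\end{definition}

The next lemma is the core of the paper. Its main point is the uniqueness in part (iv).

\begin{lemma}\label{lem:rigid}
There is an absolute constant $R$ such that, from any instance, one can compute a symmetric rational sequence $a$, with $a_0=1$ and $a_j=0$ for $|j|>R$, and a finite set of nonnegative rational sequences, called clusters, with the following properties.
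\begin{enumerate}
\item[(i)] $a$ is copositive if and only if the instance is a no-instance.
\item[(ii)] $a[v]<0$ for some finitely supported real sequence $v$.
\item[(iii)] The support of each cluster contains $0$ and lies in $[0,2R]$, and $a$ is balanced on each cluster.
\item[(iv)] Let $L\ge10R$. Call a sequence supported in $[1,L]$ admissible if it is a translate of a cluster, or a sum of two such translates whose spans are more than $R$ apart. The supports of the admissible sequences cover $[1,L]$. If a symmetric sequence $\tilde a$ vanishes for $|j|\ge L$ and is balanced on all admissible sequences, then $\tilde a=\tilde a_0\,a$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Put $K=8R$ and fix $k\ge2$. We now construct the numbers to be matched. Give the sites $u\in\Z$ independent marks, uniformly distributed on the set consisting of a blank and the sequences $tg$, where $g$ is a cluster and $t\in\{1,\dots,k\}$. A mark $tg$ at $u$ \textit{proposes} the translate of $tg$ that starts at $u$. A proposal is kept if its span is more than $R$ away from the span of every other proposal. Let $G$ be the sum of the kept proposals.

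The sequence $G$ is stationary and nonnegative, and $G_u$ depends only on the marks in $[u-5R,u+3R]$. Hence
$$
\mu_s=\E[G_0^s],\qquad m=\mu_1,\qquad \gamma_j=\Cov(G_0,G_j)
$$
are computable rational numbers, with $m>0$, $\gamma_0>0$ and $\gamma_j=0$ for $j>K$. By part (iii) of Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:zero}
\sum_j a_j\E[G_0G_j]=\E[G_0\,(a*G)_0]=0 .
\end{equation}
Since $G$ takes the value zero, it cannot serve as $Y$ in \eqref{eq:product}. The question is whether a positive sequence can have the same moments and covariances. For no-instances, the next lemma rules this out.

\begin{lemma}\label{lem:no}
Suppose that $a$ is copositive. Let $Y$ be a nonnegative stationary sequence with finite variance such that $\Pl(Y_1>0,\dots,Y_n>0)>0$ for every $n$. Then $\sum_ja_j\E[Y_0Y_j]>0$.
\end{lemma}

\begin{proof}
By part (ii) of Lemma~\ref{lem:rigid}, there is a sequence $v$, supported in some $[1,n]$, with $|v_u|\le1$ and $a[v]=-\beta<0$. Choose $\eta>0$ such that $q=\Pl(Y_1\ge\eta,\dots,Y_n\ge\eta)>0$.

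Let $x$ be the restriction of $Y$ to $[1,I(n+R)]$. Consider the $I$ windows $i(n+R)+[1,n]$, $0\le i<I$, and call a window good if $Y\ge\eta$ on it. In each good window add to $x$ a translate of $\pm\eta v$, with the sign chosen so that its cross term with $x$ in the form $a$ is nonpositive. The result is nonnegative, and distinct windows are more than $R$ apart. Copositivity thus shows that $a[x]$ is at least $\eta^2\beta$ times the number of good windows. Taking expectations, dividing by $I(n+R)$ and letting $I\to\infty$, we get $\sum_ja_j\E[Y_0Y_j]\ge\eta^2\beta q/(n+R)$.
\end{proof}

For the other direction, let $L\ge10R$. The \textit{profile} of a stationary sequence $Y$ is the vector
$$
\big(\E[Y_0^2],\dots,\E[Y_0^k],\ \Cov(Y_0,Y_1),\dots,\Cov(Y_0,Y_{L-1})\big).
$$
Let $\omega^*$ be the profile of $G$.

\begin{lemma}\label{lem:yes}
For each $L\geq10R$ there is an open set $\mathcal U_L\subset\mathbb R^{k+L-2}$ with the following properties.
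\begin{enumerate}
\item[(i)] Each $\omega\in\mathcal U_L$ is the profile of a positive finite-state sequence with mean $m$ whose covariances vanish at all lags $j\ge L$. If $\omega$ is rational, its values and transition probabilities can be taken rational.
\item[(ii)] For a yes-instance, $\omega^*\in\mathcal U_L$ when $L$ is large enough.
\item[(iii)] Let $v$ have a positive first coordinate and zero covariance coordinates. For every instance, a curve $\omega^*+\varepsilon v+o(\varepsilon)$ lies in $\mathcal U_L$ for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the event that no proposed span meets $[1-R,0]\cup[L+1,L+R]$, and put $q=\Pl(\mathcal F)>0$. This event is an intersection of conditions on single marks in $[1-3R,L+R]$, so the marks remain independent given $\mathcal F$. On $\mathcal F$, proposals made in $[1,L]$ stay inside $[1,L]$, and all others are more than $R$ away from it. Therefore, given $\mathcal F$, the vector $(G_1,\dots,G_L)$ is independent of the marks outside $[1,L]$, and these marks determine the rest of $G$.

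Let $X$ have the conditional law of $(G_1,\dots,G_L)$ given $\mathcal F$. It has finite support, which includes $tx$ for every admissible $x$ and every $t\in\{0,\dots,k\}$. For $x\in[0,\infty)^L$, extended by zero, define
$$
\Psi(x)=\Big(x\,;\ \sum_ux_u^2,\dots,\sum_ux_u^k,\ \sum_ux_ux_{u+1},\dots,\sum_ux_ux_{u+L-1}\Big).
$$
Let $\mathcal C$ be the convex hull of the range of $\Psi$. With $\psi=\E[\Psi(X)]$ and $\Pi=L+4R$, set
$$
\mathcal U_L=\big\{\omega^*+(q/\Pi)\,v:\ \psi+(0;v)\in\operatorname{int}\mathcal C\big\}.
$$

For (i), let $\psi+(0;v)\in\operatorname{int}\mathcal C$, and choose a finitely supported nonnegative random vector $\tilde X$ with $\E[\Psi(\tilde X)]=\psi+(0;v)$. In particular $\E[\tilde X]=\E[X]$. Consider the windows $i\Pi+[1,L]$, $i\in\Z$. The corresponding translates of $\mathcal F$ depend on disjoint sets of marks. In each window whose event occurs, overwrite $G$ by an independent copy of $\tilde X$.

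Given the event of a window, its old and new contents have the same mean and are independent of all values outside it. Overwriting one window at a time, we see that the mean at each site is unchanged. So is the expected product at any two sites that do not lie in a common window. Now shift the grid of windows by an independent uniform offset modulo $\Pi$. We obtain a nonnegative stationary sequence with mean $m$, profile $\omega^*+(q/\Pi)v$ and zero covariances at lags $j\ge L$.

This is a finite-state sequence. To see it, attach an independent copy of $\tilde X$ to every site, and let each window use the copy at its first site. As the state at time $u$, take the position of $u$ in the grid modulo $\Pi$, together with the marks and copies within distance $\Pi$ of $u$. This chain is the product of a cycle and a sliding block of i.i.d.\ variables. It is irreducible and has no self-transitions.

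To achieve positivity, note that the transformation $Y\mapsto m+\theta(Y-m)$ acts on the profiles of sequences with mean $m$ by an affine map $\omega\mapsto\omega^\theta$, which tends to the identity as $\theta\to1$. Given $\omega\in\mathcal U_L$, take a rational $\theta>1$ with $\omega^\theta\in\mathcal U_L$, and realize $\omega^\theta$ by a nonnegative sequence $\tilde Y$ as above. Then $m+(\tilde Y-m)/\theta$ is positive and has profile $\omega$. Finally, the convex hull of the points $\Psi(x)$ with $x$ rational has the same interior as $\mathcal C$. So for rational $\omega$ the values and probabilities of $\tilde X$ can be taken rational.

For (ii) and (iii), we determine all nonzero linear functionals whose minimum over $\mathcal C$ is attained at $\psi$. Composed with $\Psi$, such a functional has the form
$$
F(x)=\sum_u\lambda_ux_u+\tilde a[x]+\sum_{s=3}^k\beta_s\sum_ux_u^s .
$$
Every point in the support of $X$ minimises $F$, and $0$ is such a point. Hence $F\ge0$ on $[0,\infty)^L$, and $F(tx)=0$ for admissible $x$ and $t=0,\dots,k$. A polynomial in $t$ of degree at most $k$ with $k+1$ roots vanishes, so all $\beta_s=0$. If $x_u>0$, the partial derivative of $F$ in the coordinate $u$ vanishes at the minimisers $x$ and $2x$:
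$$
\lambda_u+2t(\tilde a*x)_u=0,\qquad t=1,2 .
$$
Thus $\lambda_u=0$ and $\tilde a$ is balanced on $x$. By part (iv) of Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:support}
F(x)=\tilde a_0\,a[x],\qquad \tilde a_0>0,
\end{equation}
where the sign of $\tilde a_0$ follows from $F\geq0$ and $F\ne0$.

For a yes-instance and large $L$, some $x\ge0$ supported in $[1,L]$ has $a[x]<0$. Then no such functional exists, so $\psi\in\operatorname{int}\mathcal C$. This proves (ii).

For (iii), suppose that the ray $\psi+\varepsilon(0;v)$, $\varepsilon>0$, misses $\operatorname{int}\mathcal C$. Separation gives a nonzero functional that is minimised over $\mathcal C$ at $\psi$ and is nonpositive at $(0;v)$. By \eqref{eq:support}, its value at $(0;v)$ is $\tilde a_0$ times the first coordinate of $v$, a contradiction. So the ray meets $\operatorname{int}\mathcal C$, and (iii) follows by convexity.
\end{proof}

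One more lemma transfers covariances of sequences to counts of MMPPs.

\begin{lemma}\label{lem:clock}
Suppose that each vector $\tilde\gamma$ near $(\gamma_0,\dots,\gamma_K)$ gives the covariances at lags $0,\dots,K$ of a positive finite-state sequence with mean $m$ and zero covariances beyond lag $K$. Then there is an MMPP, all of whose event rates are positive, with $\E[A_0]=m$ and $\Cov(A_0,A_j)=\gamma_j$ for $0\le j\le K$.
\end{lemma}

\begin{proof}
Let a stationary clock run cyclically through $n^2$ phases, leaving each at rate $n^2$. Give the last $n$ phases the weight $n-1+1/n$ and the others the weight $1/n$, so that the average weight is one. Number the cycles so that cycle $0$ is in progress at time $0$. Let $Y$ be a sequence as in the hypothesis, independent of the clock. During cycle $i$, let the event rate be $Y_i$ times the current weight. This is a time-stationary MMPP with positive event rates and $\E[A_0]=m$.

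Let $W_{ij}$ be the integral of the weight over the part of cycle $i$ that lies in $[j,j+1)$. Then $A_j=\sum_iY_iW_{ij}$, so
\begin{equation}\label{eq:affine}
\Cov(A_0,A_j)=\sum_{i,l}\big(m^2+\tilde\gamma_{|i-l|}\big)\E[W_{i0}W_{lj}]-m^2 .
\end{equation}
As $n\to\infty$, the end of cycle $0$ converges in law to a uniform variable on $(0,1)$, and the length of each later cycle tends to one in probability. In each cycle, the duration of the last $n$ phases tends to zero, their integrated weight tends to one, and the integrated weight of the other phases tends to zero. Hence $\sum_i|W_{ij}-1_{\{i=j\}}|\to0$ in probability for each $j\geq0$.

This convergence also holds in $L^2$. Indeed, $\sum_iW_{ij}$ has the law of $\sum_iW_{i0}$. The integrated weight of a cycle is bounded in $L^4$ uniformly in $n$, and for $i\geq1$ it is independent of the event that cycle $i$ starts before time $1$. That event has probability at most $e\,2^{1-i}$, because a cycle length $\tau$ satisfies $\E[e^{-\tau}]\le1/2$. So $\sum_iW_{i0}$ is bounded in $L^4$.

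Consequently \eqref{eq:affine}, for $0\le j\le K$, defines an affine map of $\tilde\gamma$ that tends to the identity. For large $n$, the preimage of $(\gamma_0,\dots,\gamma_K)$ lies in the given neighbourhood.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for each fixed $k\ge2$, each of the following problems is undecidable. All input numbers are rational, and the order of the process sought is unrestricted.
\begin{enumerate}
\item[(a)] Given $M_1,\dots,M_k$ and $\rho_1,\dots,\rho_K$, is there an MTCP with these moments and autocorrelations?
\item[(b)] The same question for MAPs, and the same question for arbitrary stationary sequences of almost surely positive inter-event times.
\item[(c)] Given a MAP, is there an MTCP with the same $M_1,\dots,M_k$ and the same $\rho_j$ for all $j\ge1$?
\item[(d)] Is there an MMPP with given values of $\E[N(1)]$ and of $\Var(N(t))$, $t=1,\dots,K+1$?
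\item[(e)] Is there an MTCP, of any rate, with given values of
$$
\frac{\Var(N(t))-\E[N(t)]}{\E[N(1)]^2},\qquad t=1,\dots,K+1\,?
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For each problem we compute, from an instance, an input that can be matched if and only if the instance is a yes-instance. Proposition~\ref{prop:pfa} then gives the result.

For (a), take
\begin{equation}\label{eq:data}
M_s=s!\,\mu_s,\qquad \rho_j=\frac{\gamma_j}{2\mu_2-m^2}.
\end{equation}
For a yes-instance, parts (i) and (ii) of Lemma~\ref{lem:yes} give a positive finite-state sequence $Y$ with moments $\mu_1,\dots,\mu_k$ and covariances $\gamma_j$ at all lags. By \eqref{eq:TY}, the corresponding MTCP satisfies \eqref{eq:data} for $s\le k$ and for \emph{all} $j\ge1$. Conversely, if an MTCP satisfies \eqref{eq:data} for $s\le2$ and $j\le K$, then its positive sequence $Y$ has $\E[Y_0Y_j]=\E[G_0G_j]$ for $|j|\le K$. By \eqref{eq:zero} and Lemma~\ref{lem:no}, $a$ is not copositive, so the instance is a yes-instance.

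For (b), take $M_s=\mu_s$ and $\rho_j=\gamma_j/\gamma_0$. For a no-instance, Lemma~\ref{lem:no} applied to the inter-event times excludes a match. For a yes-instance, let $\xi$ have the Erlang law of order $n$ and mean one. Replace each $\mu_s$ in $\omega^*$ by $\mu_s/\E[\xi^s]$. The resulting profile tends to $\omega^*\in\mathcal U_L$ as $n\to\infty$, so it lies in $\mathcal U_L$ for large $n$. Then \eqref{eq:product} gives a matching MAP.

For (c), by the proof of (a) it is enough to compute, for every instance, a rational MAP that satisfies \eqref{eq:data} for $s\le k$ and all $j\geq1$. Let $\xi$ be a unit exponential with probability $1-\varepsilon$, and an Erlang variable of order two and mean one otherwise. Then $\E[\xi^2]=2-\varepsilon/2$. Replacing each $\mu_s$ in $\omega^*$ by $s!\,\mu_s/\E[\xi^s]$ gives a curve $\omega^*+\varepsilon v+o(\varepsilon)$, where $v$ has first coordinate $\mu_2/4$ and zero covariance coordinates. For small rational $\varepsilon$, parts (i) and (iii) of Lemma~\ref{lem:yes} together with \eqref{eq:TY} show that the required rational MAP exists. It can be found by enumerating all rational MAPs. Testing a candidate of order $p$ is a finite task: by \eqref{eq:map} and the Cayley--Hamilton theorem, if its covariances vanish at lags $K+1,\dots,K+p$, they vanish at all larger lags.

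For (d), put $V_t=\sum_{|j|<t}(t-|j|)\gamma_{|j|}$, and prescribe $\E[N(1)]=m$ and $\Var(N(t))=mt+V_t$. For a yes-instance, Lemmas~\ref{lem:yes} and~\ref{lem:clock} give a matching MMPP. Conversely, by \eqref{eq:var} a matching MMPP has $\E[A_0A_j]=\E[G_0G_j]$ for $|j|\le K$. It has a phase with a positive event rate, and stays there throughout any given bounded time interval with positive probability. So Lemma~\ref{lem:no} applies to $A$, and \eqref{eq:zero} forces a yes-instance.

For (e), prescribe the values $V_t/m^2$. By \eqref{eq:var}, the ratios in (e) do not change when all event rates of an MMPP are multiplied by a positive constant. For a yes-instance, the MMPP of Lemma~\ref{lem:clock} has positive event rates, so a large constant makes it slow. Then \cite[Theorem 3.4]{AHN} gives a matching MTCP. Conversely, a matching MTCP gives an MMPP with the same ratios. Scaling its rate to $m$ solves the problem in (d).
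\end{proof}

\begin{corollary}\label{cor}
Fix $k\ge2$, and let $\mathcal R\subset\mathbb R^{k+K}$ be the set of vectors $(M_1,\dots,M_k,\rho_1,\dots,\rho_K)$ attained by MTCPs.
\begin{enumerate}
\item[(i)] No computable function on $\mathbb Q^{k+K}$ bounds the order of the smallest matching MTCP at every rational point of $\mathcal R$.
\item[(ii)] $\mathcal R$ is not described by any finite Boolean combination of polynomial inequalities with algebraic coefficients.
\end{enumerate}
Both statements also hold for MAPs.
\end{corollary}

\begin{proof}
For a fixed order, \eqref{eq:map} expresses the existence of a match as a first-order statement over the reals. Such statements are decidable \cite{Tarski}. So a bound as in (i) would decide problem (a) or (b). A description as in (ii) would decide it by substitution.
\end{proof}

\section{Approximate Matching of the Inter-Event Time Process}\label{sec:approx}

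Exactness is essential in Theorem~\ref{thm:main}. By part (iii) of Lemma~\ref{lem:yes}, the data \eqref{eq:data} are a limit of matchable data even for a no-instance. The following bound, obtained by the usual device of concatenating independent blocks (compare \cite{WN}), shows that a tolerance removes the obstruction in general.

\begin{proposition}\label{prop:approx}
Let $k\ge2$ and $n>J\ge1$. For every MTCP there is an MTCP of order at most $(k+3J+1)n$ with the same moments $M_1,\dots,M_k$ and with autocorrelations $(1-j/n)\rho_j$ for $1\le j\le J$.
\end{proposition}

\begin{proof}
Let $Y$ be the sequence in \eqref{eq:product}. Consider the following $k+3J$ functions of a block $(y_1,\dots,y_n)$: the sums $\sum_uy_u^s$ for $1\le s\le k$, the sums $\sum_{u\le n-j}y_uy_{u+j}$ for $1\le j\le J$, the first $J$ coordinates and the last $J$ coordinates. By Carath\'eodory's theorem, some law on at most $k+3J+1$ positive blocks gives these functions the same expectations as $(Y_1,\dots,Y_n)$ does.

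Concatenate independent blocks with this law and apply a uniform offset. The result $\tilde Y$ is a positive finite-state sequence whose state is the current block and the position in it. It has the same first $k$ moments as $Y$. Pairs at lag $j$ straddle two blocks with probability $j/n$, so
$$
\E[\tilde Y_0\tilde Y_j]=\frac{n-j}{n}\,\E[Y_0Y_j]+\frac jn\,\E[Y_0]^2,\qquad 1\le j\le J .
$$
Now apply \eqref{eq:TY}.
\end{proof}

Given rational data with $J$ lags and a rational $\varepsilon\in(0,1)$, take $n=\lceil J/\varepsilon\rceil$ and apply \cite{Tarski} to all orders up to $(k+3J+1)n$. This either finds an MTCP with the exact moments and with autocorrelations within $\varepsilon$ of the targets, or proves that no MTCP matches the data exactly.

\section{Conclusion and Open Problems}\label{sec:conc}

The diagonal matrix $C$ of an MTCP makes its descriptors easy to evaluate. We have shown that the inverse problem is nevertheless undecidable when the order is free, already for two moments and a fixed number of lags. The same holds for general MAPs and for count variances of MMPPs. A matching procedure that always terminates must therefore bound the order, accept a tolerance, limit the lags, or miss some feasible data.

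Two questions remain. First, our $K$ is far larger than the fifty lags used in \cite{AHN}. What is the least number of lags for which matching is undecidable? Second, the MAP in part (c) of Theorem~\ref{thm:main} is not required to be an MMPP, and the rate in part (e) is free. Is it decidable whether a given MMPP agrees with some MTCP to second order, either in its inter-event times or in its counts?

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:rigid}.} We first encode the instance in a periodic banded matrix $H$. We then build a translation invariant form on a lattice $\Gamma$ of high dimension, and project it to $\Z$. The lattice, the sets of lags and the projection do not depend on the instance.

\medskip\noindent\textit{Step 1: a periodic matrix.}
Let $B_1,B_2$ be the transposes of the two stochastic matrices. Let $\mathbf v$ be the second unit vector, and let $\mathbf f$ be the first unit vector minus $\mathbf 1/20$. We have a yes-instance if and only if $\mathbf f'B\mathbf v>0$ for some product $B$ of $B_1$ and $B_2$. The empty product may be included, since $\mathbf f'\mathbf v<0$.

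For variables $\mathbf x_t,\mathbf y_t\in[0,\infty)^{20}$ and $u_t,z_t\ge0$, finitely supported in $t\in\Z$, put
$$
\mathbf r_t=\mathbf x_t+\mathbf y_t-\tfrac12(B_1\mathbf x_{t-1}+B_2\mathbf y_{t-1})-u_t\mathbf v
$$
and consider the quadratic form
\begin{equation}\label{eq:H0}
\sum_t\Big(160\|\mathbf r_t\|_2^2+8(\mathbf 1'\mathbf x_t)(\mathbf 1'\mathbf y_t)+z_t^2-2z_t\,\mathbf f'(\mathbf x_t+\mathbf y_t)\Big).
\end{equation}

Suppose that $\mathbf f'B_{i_n}\cdots B_{i_1}\mathbf v>0$. Extend $i_1,\dots,i_n$ to an infinite word and put $\mathbf v_t=2^{-t}B_{i_t}\cdots B_{i_1}\mathbf v$. For $0\le t\le T$, where $T\geq n$, set $\mathbf x_t=\mathbf v_t$ if $i_{t+1}=1$ and $\mathbf y_t=\mathbf v_t$ otherwise. Set $u_0=1$ and $z_n=\mathbf f'\mathbf v_n$, and let all other variables be zero. Then \eqref{eq:H0} equals $160\|\mathbf v_{T+1}\|_2^2-z_n^2$, which is negative for large $T$.

For a no-instance, let $\Phi(\mathbf w)=\sup_B\max(\mathbf f'B\mathbf w,0)$, the supremum being over all products. This function is subadditive and positively homogeneous, and
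$$
\Phi(\mathbf w)\le\|\mathbf w\|_1,\qquad \Phi(B_i\mathbf w)\le \Phi(\mathbf w),\qquad \Phi(\mathbf v)=0 .
$$
Put $\Phi_t=\Phi(\mathbf x_t+\mathbf y_t)$ and $s_t=\min(\mathbf 1'\mathbf x_t,\mathbf 1'\mathbf y_t)$. For a suitable $i$, the vector $B_1\mathbf x_t+B_2\mathbf y_t$ is within $\ell^1$-distance $2s_t$ of $B_i(\mathbf x_t+\mathbf y_t)$. Therefore
$$
\Phi_t\le\tfrac12\Phi_{t-1}+s_{t-1}+\|\mathbf r_t\|_1 .
$$
The triangle inequality in $\ell^2(\Z)$ gives $\sum_t\Phi_t^2\le8\sum_t(s_t^2+20\|\mathbf r_t\|_2^2)$. The last two terms of the $t$-th summand in \eqref{eq:H0} add up to at least $-\Phi_t^2$. Hence \eqref{eq:H0} is nonnegative.

Next we normalise. Each scalar variable $w$ has a positive diagonal coefficient $h$ in \eqref{eq:H0}. Introduce a new variable $\hat w\ge0$ and add the term $(n-h/(4n))^2(w-\hat w)^2$, where $n$ is a large integer. This does not affect nonnegativity of the form on nonnegative variables. The diagonal coefficients of $w$ and $\hat w$ become $(n+h/(4n))^2$ and $(n-h/(4n))^2$, so a positive rational rescaling makes them one. For large $n$, all off-diagonal entries then lie in $(-1,1)$.

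List the $84$ variables of each time $t$ consecutively, and put $b=168$ and $\nu=588>3b$. We obtain a computable symmetric rational matrix $(H_{ij})_{i,j\in\Z}$ with
$$
H_{ii}=1,\quad |H_{ij}|<1\ (i\ne j),\quad H_{ij}=0\ (|i-j|>b),\quad H_{i+\nu,j+\nu}=H_{ij}.
$$
It is copositive, that is, its form is nonnegative on finitely supported nonnegative vectors, exactly for no-instances.

\medskip\noindent\textit{Step 2: the sets of lags.}
Take free generators $e_i$, $i\in\Z_\nu$, and define a path by $q_0=0$ and $q_{i+1}-q_i=e_{i\bmod\nu}$ for $i\in\Z$. Put
$$
\Delta=\{q_j-q_i:i\ne j\},\qquad S=\{q_j-q_i:0<j-i\le b\}.
$$
The set $S$ is finite. An element $\ell=q_j-q_i$ of $S$ determines $j-i$ and $i\bmod\nu$, so $H_\ell=H_{ij}$ is well defined. Take a further generator $h_\ell$ for each $\ell\in S$, and one more generator $\zeta$. Let $\Gamma_0$ be the free abelian group on all these generators, and put
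$$
\Lambda=\{\pm\ell,\ \pm h_\ell,\ \pm(h_\ell-\ell):\ell\in S\}.
$$
Let $\mathcal J$ be the set of sums of two or three elements of $\Lambda$ that do not lie in $\{0\}\cup\Lambda\cup\Delta$. It is finite and symmetric.

A \textit{colour} is either a singleton $\{\lambda\}$ with $\lambda\in\Lambda$, or a pair $\{\zeta,\zeta+j\}$ with $j\in\mathcal J$. Form a directed graph with seven disjoint parts. The vertices of part $0$ are the pairs $(i,F)$, where $i\in\Z_{15}$ and $F$ is any colour. Parts $1,\dots,6$ are defined in the same way with singleton colours only. Within each part, there is an arc from $(i_1,F_1)$ to $(i_2,F_2)$ when $i_2-i_1\in\{1,2,4,8\}$.

No sum of two or three elements of $\{1,2,4,8\}$ is zero modulo $15$, so there are no directed cycles of length two or three. Each of these elements is twice another, so every arc $w_1\to w_2$ has a detour $w_1\to w_3\to w_2$ in which $w_3$ has any prescribed singleton colour.

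Let $\Gamma$ be $\Gamma_0$ with the vertices adjoined as free generators. Writing $F(w)$ for the colour of $w$, put
$$
\Omega=\{\pm(w_1-w_2+f):\ w_1\to w_2,\ f\in F(w_1)\},\qquad
\Theta=\Lambda\cup\Omega\cup(\Omega+\Omega).
$$
An element of $\Gamma$ \textit{involves} a part if it has a nonzero coordinate at a vertex of that part. We claim the following.
\begin{enumerate}
\item[(P1)] $(\Omega+\Omega)\cap\Gamma_0=\{0\}\cup\mathcal J$.
\item[(P2)] The sets $\Lambda$, $\Omega$ and $\Omega+\Omega$ are pairwise disjoint.
\item[(P3)] $\Omega+\Lambda\subset\Omega+\Omega$.
\item[(P4)] For each $c\in\{1,\dots,6\}$ there is $d_c\in\Omega$, involving only part $c$, such that $z\pm d_c\notin\Theta$ whenever $z\notin\Theta$ does not involve part $c$.
\end{enumerate}

For (P1), the vertex coordinates of two elements of $\Omega$ cancel only if they come from the same arc with opposite signs. The sums so obtained are the differences of two elements of a colour.

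For (P2), note that $\Omega$ misses $\Gamma_0$, and that $\Lambda$ misses $\Omega+\Omega$ by (P1). It remains to exclude three elements of $\Omega$ with sum zero. Their arcs would form a triangle, necessarily of the shape $w_1\to w_3\to w_2$, $w_1\to w_2$. The $\Gamma_0$-coordinates then give an element of $F(w_3)$ that lies in $F(w_1)-F(w_1)\subset\{0\}\cup\mathcal J$. No colour meets this set.

For (P3), choose a detour with $F(w_3)=\{\lambda\}$ and write
$$
(w_1-w_2+f)+\lambda=(w_1-w_3+f)+(w_3-w_2+\lambda).
$$
The elements of $\Omega$ with the other sign follow by symmetry.

For (P4), take $d_c=w_1-w_2+\lambda$, where $w_1\to w_2$ is an arc in part $c$ with $F(w_1)=F(w_2)=\{\lambda\}$. Suppose that $z$ does not involve part $c$ and $z+d_c\in\Theta$. We show that $z\in\Theta$. Clearly $z+d_c\notin\Lambda$. If $z+d_c\in\Omega$, then $z=0$. Otherwise $z+d_c$ is a sum of two elements of $\Omega$. If just one of them involves part $c$, it equals $d_c$, so $z\in\Omega$. If both do, they come from arcs joining $w_1$ and $w_2$ to a third vertex $w_3$, with colour $\{\lambda_3\}$. The orientation $w_1\to w_3\to w_2$ gives $z=\lambda_3$. The orientations $w_1\to w_3\leftarrow w_2$ and $w_1\leftarrow w_3\to w_2$ give $z=-\lambda$. The remaining orientation would close a directed triangle. So $z\in\Theta$ in every case. Applying this to $-z$ handles $z-d_c$.

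\medskip\noindent\textit{Step 3: the coefficients.}
For $\ell\in S$, put $\eta=H_\ell$ and $\tau=(1+\eta)/2$, and define positive rational numbers
$$
g_1=1-\tau^2,\qquad g_2=2(\tau-\eta),\qquad g_3=g_1+\tau g_2 .
$$
They satisfy $g_3^2=g_1^2+g_2^2+2\eta g_1g_2$. Define a symmetric function $\hat a$ on $\Gamma$ by
$$
\hat a(\ell)=\eta,\qquad \hat a(h_\ell)=-\frac{g_1+\eta g_2}{g_3},\qquad \hat a(h_\ell-\ell)=-\frac{\eta g_1+g_2}{g_3},
$$
and by $\hat a=-1$ on $\Omega$, $\hat a=1$ on $\Omega+\Omega$ and $\hat a=0$ outside $\Theta$. This is consistent by (P2), and $\hat a(0)=1$.

On the triangle $\{0,\ell,h_\ell\}$, the matrix $\hat a(u-v)$ is the Gram matrix of three unit vectors $\mathbf u_1$, $\mathbf u_2$ and $-(g_1\mathbf u_1+g_2\mathbf u_2)/g_3$, where $\mathbf u_1'\mathbf u_2=\eta$. It is therefore positive semidefinite and annihilates $(g_1,g_2,g_3)$. Also, (P1) shows that $\Delta\cap\Theta=S\cup(-S)$, so
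\begin{equation}\label{eq:embed}
\hat a(q_j-q_i)=H_{ij}\qquad\text{for all } i,j .
\end{equation}

\medskip\noindent\textit{Step 4: if $H$ is copositive, so is $\hat a$.}
Let $x\ge0$ be finitely supported on $\Gamma$. If two distinct points of its support differ by an element of $\Omega+\Omega$, then $\hat a[x]$ is an affine function of the mass moved from one to the other. We can thus empty one of them without increasing $\hat a[x]$. So assume that there is no such pair.

Join two points of the support when their difference lies in $\Lambda\cup\Omega$. The form splits over the connected components, so assume that the support is connected. There are three cases.

First, suppose that $u$ and $u+d$ are in the support, with $d\in\Omega$. Any other neighbour $v$ of $u$ would satisfy $u+d-v\in\Omega+\Omega$, by (P3), and this is excluded. The same applies to neighbours of $u+d$. So the support consists of these two points, and $\hat a[x]=(x_u-x_{u+d})^2$.

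In the other two cases, all edges have differences in $\Lambda$. Since $\mathcal J\subset\Omega+\Omega$,
\begin{equation}\label{eq:three}
\text{distinct points at graph distance at most 3 differ by an element of }\Lambda\cup\Delta .
\end{equation}

Second, suppose that some edge changes the coordinate of $h=h_\ell$. Take any connected subset of at most four points that contains this edge. By \eqref{eq:three}, the $h$-coordinate takes two consecutive values on it. This splits the subset into nonempty sets $U_0$ and $U_1$ with $U_1-U_0\subset\{h,h-\ell\}$. In a torsion-free abelian group, $|U_1-U_0|\ge|U_0|+|U_1|-1$. So the subset, and hence the whole support, has at most three points. The support then lies in a translate of $\{0,\ell,h\}$ or of its negative, and $\hat a[x]\ge0$ by Step 3.

Third, suppose that all edges have differences in $S\cup(-S)$. The differences in \eqref{eq:three} then lie in $\Delta$. Define the height of a point as the sum of its $e_i$-coordinates. An edge changes the height by between $1$ and $b$ in absolute value, and two consecutive edges of a shortest path change it by more than $b$. So the height is strictly monotone along shortest paths. It follows that distinct points have distinct heights, and are adjacent if their heights differ by at most $b$.

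List the points as $u_1,u_2,\dots$ by increasing height. By connectedness, consecutive points are adjacent. Thus $u_{r+1}-u_r=\sum_{i\in I_r}e_i$ for a cyclic interval $I_r\subset\Z_\nu$ of length at most $b$. By \eqref{eq:three} and $3b<\nu$, any two or three consecutive intervals are disjoint, and their union is a cyclic interval. So either every $I_{r+1}$ immediately follows $I_r$, or every $I_{r+1}$ immediately precedes it. Accordingly, the support lies in a translate of $\{q_i\}$ or of $\{-q_i\}$. Then $\hat a[x]\ge0$ by \eqref{eq:embed}.

\medskip\noindent\textit{Step 5: projection to $\Z$, and part (i).}
Let $\varphi:\Gamma\to\Z$ be a homomorphism that sends the generators bijectively to $1,100,\dots,100^n$, with $\varphi(e_0)=100^n$. It is injective on vectors whose coordinates are at most $10$ in absolute value. The elements of $\Theta$ have coordinates at most $6$ in absolute value. Define $a_{\varphi(u)}=\hat a(u)$ for $u\in\Theta$, and $a_j=0$ for $j\notin\varphi(\Theta)$. Put $R=\max\varphi(\Theta)$. This is an absolute constant, and $R<7\cdot100^n$.

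Suppose that $H$ is copositive, and let $x\ge0$ be finitely supported on $\Z$. Write $\Gamma=\Z o\oplus\ker\varphi$, where $\varphi(o)=1$. For a box $\mathcal B$ in the lattice $\ker\varphi$, put $\hat x(jo+u)=x_j1_{\mathcal B}(u)$. As all sides of the box grow, $\hat a[\hat x]/|\mathcal B|\to a[x]$. By Step 4, $a[x]\ge0$.

Conversely, the integers $\varphi(q_i)$ are strictly increasing. Let $j-i>b$, so that $q_j-q_i\notin\Theta$. If the $e_0$-coordinate of $q_j-q_i$ is at least $7$, its image exceeds $R$. Otherwise all its coordinates are at most $7$, and injectivity applies. In both cases $\varphi(q_j-q_i)\notin\varphi(\Theta)$. With \eqref{eq:embed}, this gives $a_{\varphi(q_j)-\varphi(q_i)}=H_{ij}$ for all $i,j$. So copositivity of $a$ implies that of $H$, and part (i) is proved.

We also need the following consequence of (P4).
\begin{enumerate}
\item[(P5)] For each integer $z\notin\varphi(\Theta)$ there are positive $d,\bar d\in\varphi(\Omega)$ such that none of $z-d$, $z+\bar d$ and $z+\bar d-d$ lies in $\varphi(\Theta)$.
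\end{enumerate}
Change the signs of the $d_c$ if necessary, so that $\varphi(d_c)>0$. If $d=\varphi(d_1)$ and $\bar d=\varphi(d_2)$ do not work, then $z=\varphi(\hat z)$ for some $\hat z\in\Theta+\{0,d_1\}-\{0,d_2\}$. This $\hat z$ lies outside $\Theta$, has coordinates at most $8$ in absolute value, and involves at most four parts. Choose two distinct parts $c,\bar c\in\{1,\dots,6\}$ that it does not involve. By (P4), none of $\hat z-d_c$, $\hat z+d_{\bar c}$ and $\hat z+d_{\bar c}-d_c$ lies in $\Theta$. Their coordinates are at most $10$ in absolute value, so (P5) follows from injectivity.

\medskip\noindent\textit{Step 6: the clusters, and parts (ii) and (iii).}
From now on we identify the elements of $\Theta$ with their images in $\Z$. Note that $|d|\le R/2$ for $d\in\Omega$. Let $\delta_u$ be the unit sequence at $u$. The clusters are the following sequences, each translated to start at $0$:
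\begin{enumerate}
\item[(C1)] $\delta_0+\delta_d$, for $d\in\Omega$;
\item[(C2)] $\delta_{-d}+2\delta_0+\delta_{\bar d}$, for $d,\bar d\in\Omega$ with $d+\bar d\ne0$;
\item[(C3)] $g_1\delta_0+g_2\delta_\ell+g_3\delta_{h_\ell}$, for $\ell\in S$, with the weights of Step 3;
\item[(C4)] $\delta_0+\delta_d+\delta_z+\delta_{z+\bar d}$, for $z\in[1,R]\setminus\Theta$, with $d,\bar d$ from (P5).
\end{enumerate}
They are computable and have diameter at most $2R$. The sequence $a$ is balanced on (C1) and (C2) because it equals $-1$ on $\Omega$ and $1$ on $\Omega+\Omega$. It is balanced on (C3) by Step 3. It is balanced on (C4) because, by (P5), it vanishes at all lags between the two pairs. This proves part (iii).

Suppose that $a[v]\ge0$ for all real $v$. Since $a[\delta_0+\delta_d]=0$, the Cauchy--Schwarz inequality gives $a_u+a_{u-d}=0$ for all $u$. This is impossible for a finitely supported sequence with $a_0=1$. This proves part (ii).

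\medskip\noindent\textit{Step 7: part (iv).}
The translates of a cluster (C1) that lie in $[1,L]$ cover this interval. Let $\tilde a$ be as in part (iv). Since $a$ is also balanced on all admissible sequences, we may subtract $\tilde a_0a$ and assume $\tilde a_0=0$. We must show that $\tilde a=0$.

The clusters (C1) give $\tilde a=0$ on $\Omega$. The equation at the site $-d$ of (C2) then gives $\tilde a=0$ on $\Omega+\Omega$. A cluster (C3) gives three homogeneous equations in $\tilde a_\ell$, $\tilde a_{h_\ell}$ and $\tilde a_{h_\ell-\ell}$, with determinant $\pm2g_1g_2g_3\ne0$. So $\tilde a=0$ on $\Lambda$, and hence on $\Theta$.

Next consider lags beyond $R$. For positive $d\in\Omega$, we claim that
\begin{equation}\label{eq:far}
\tilde a_z+\tilde a_{z+d}=0\qquad\text{whenever } R<z<L-d .
\end{equation}
If $z>2R$, use the admissible sequence formed by the pairs $\{1,1+d\}$ and $\{1+z,1+z+d\}$, and its equation at site $1$. If $z\le2R$, use the pairs $\{1,1+d\}$ and $\{1+d+z,1+2d+z\}$, and the equation at site $1+d$.

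Fix a positive $d_0\in\Omega$. By \eqref{eq:far}, there is a function $\chi$ on $\Z$ with $\chi(z+d_0)=-\chi(z)$ that agrees with $\tilde a$ for $R<z<L$. For any positive $d\in\Omega$, the function $\chi(z)+\chi(z+d)$ also changes sign under a shift by $d_0$. It vanishes for $R<z\le R+d_0$ by \eqref{eq:far}, and hence everywhere. So every shift in $\Omega$ changes the sign of $\chi$. By (P3), each element of $\Lambda$ is a sum of three elements of $\Omega$, so these shifts change the sign too. But $h_\ell=\ell+(h_\ell-\ell)$, so the shift by $h_\ell$ also preserves $\chi$. Thus $\chi=0$, and $\tilde a_z=0$ for all $z>R$.

Finally, suppose that $\tilde a\ne0$, and let $z$ be the largest lag with $\tilde a_z\ne0$. Then $z\in[1,R]\setminus\Theta$. The equation at site $0$ of the corresponding cluster (C4) reads $\tilde a_z+\tilde a_{z+\bar d}=0$, with $\bar d>0$. This contradicts the choice of $z$. \qed

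\end{document}
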